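# ARC: A Short Proof That True Hyperplane ARrangements Are Coordinate-Wise Minimizers

Claude

*Autonomous unpublished manuscript*

A union of hyperplanes can be fitted to data with outliers by minimizing a sum of products of point-to-hyperplane distances. Ding, Peng and Vidal gave a geometric condition under which the true normal vectors form a coordinate-wise minimizer of this objective. Their proof, like the earlier one for a single subspace, first locates the critical points of a non-smooth problem on the sphere, using Riemannian subgradients and a general position assumption. In this paper, we bypass critical points and compare objective values at the two ends of an arc. The only tools are the mean value inequality in one variable, the bound $\theta\cos\theta\le\sin\theta$, and Cauchy–Schwarz in the plane. The argument proves the full theorem under a weaker condition, allows arbitrary outliers, and shows how fast the objective grows away from the true normals.

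## 1. Introduction

Suppose some points lie on hyperplanes $\mathcal H_1,\dots,\mathcal H_K\subset\mathbb R^D$ and the others are outliers. When is it impossible to improve the true arrangement by moving one of its hyperplanes? For the $\ell_1$ objective behind *Hyperplane ARrangement Descent* (HARD), Ding, Peng and Vidal answer this question in their main recovery result [1, Theorem 4.3]. Their condition compares the spread $A_k$ of the inliers of $\mathcal H_k$ with the oscillation $C_k$ and the slope $L_k$ of the outlier term (§4.1).

Table 1: Proofs of the recovery theorem.

| | hyperplanes | uses critical points | uses general position | needs $A_k$ larger than |
|---|---|---|---|---|
| Zhu et al. [2] | one | yes | yes | $\sqrt{C_k^2+(L_k+D)^2}$ |
| Ding et al. [1] | any number | yes | yes | $\sqrt{C_k^2+(L_k+D)^2}$ |
| this paper | any number | **no** | **no** | $\sqrt{C_k^2+L_k^2}$ |

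The earlier proofs in Table 1 have two stages. The first, which is most of the work, shows that a critical point other than the true normal is far from it. The second shows that a minimizer cannot be that far. The theorem itself, however, only compares values of the objective. Can it be proved by that comparison alone?

**Our Contributions.** We show that it can.

- *Proof*: We obtain [1, Theorem 4.3] from a single inequality that holds for every dataset (Theorem 4.2). The whole argument is in §A and relies on no cited result.
- *Hypotheses*: We drop general position and the additive term $D$, and we do not normalize the data.
- *By-products*: A few more lines recover the description of critical points in [1, Theorem 4.2], and show that the true arrangement is a strict local minimizer when all normals move together (§B).

## 2. Prior Art

Related guarantees come either from first-order information or from growth bounds. We review those closest to ours and indicate what we borrow.

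**Critical Points.** For $K=1$, the objective is that of *Dual Principal Component Pursuit* (DPCP) [3]. The square-root condition and the two-stage proof are due to Zhu et al. [2, Lemma 1 and Theorem 1], whose argument is the shortest earlier one we know. They take a vanishing Riemannian subgradient and pair it with the tangent to the great circle through the critical point and the true normal. Outliers orthogonal to the critical point contribute undetermined terms. General position limits their number, at the cost of the term $D$. The proof in [1] treats weighted data in the same two stages, using a norm identity from [4, Lemma 18].

We keep the reduction to weighted data from [1], and the great circle, its tangent and the oscillation bound from [2]. Our change is to use $L_k$ as a Lipschitz constant along the whole arc, and to merge the resulting bound with the oscillation bound in one line.

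**Geodesics and Growth.** Maunu, Zhang and Lerman [5] differentiate the objective along geodesics to analyze a neighborhood of a single true subspace. They weigh the *permeance* of the inliers against the *alignment* of the outliers, a comparison that goes back to [6]. Their alignment statistic plays the role of $L_k$ and has no additive $D$. Li et al. [7, Proposition 4] prove linear growth of the DPCP objective. Their condition involves the maximum of the outlier term instead of its oscillation, so it does not cover the large sets of well-spread outliers that [1, 2] allow.

## 3. Overview: Formulation and Proof Idea

This section fixes the problem (§3.1) and explains the idea (§3.2). Precise statements follow in §4.

### 3.1. Problem Setup and Formulation

**Problem Setup.** Let $D\ge2$, and let $\mathcal H_k\subset\mathbb R^D$ be a linear hyperplane with unit normal $b_k^*\in\mathbb S^{D-1}$, for $k=1,\dots,K$. The data $\{\tilde x_j\}_{j=1}^{N+M}$ consist of $K$ groups of inliers $\{x_j^k\}_{j=1}^{N_k}\subset\mathcal H_k$, with $N=N_1+\dots+N_K$, and of arbitrary outliers $o_1,\dots,o_M\in\mathbb R^D$.

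**Formulation.** The problem proposed in [1] is

$$\min_{b_1,\dots,b_K\in\mathbb S^{D-1}} f(b_1,\dots,b_K):=\sum_{j=1}^{N+M}\prod_{k=1}^K|\tilde x_j^\top b_k|. \tag{GPCA-$\ell_1$}$$

Freezing every normal except the $k$-th at its true value gives

$$\min_{b\in\mathbb S^{D-1}} g_k(b):=\sum_{j=1}^{N+M}|\tilde x_j^\top b|\prod_{i\ne k}|\tilde x_j^\top b_i^*|. \tag{1}$$

### 3.2. Moving Along an Arc

Rotate $b$ away from $b_k^*$ by an angle $\theta\le\pi/2$. The inlier part of $g_k$ rises by at least $A_k\sin\theta$. The outlier part falls by at most $L_k\theta$, and also by at most $C_k$. Averaging these two bounds with weights $\cos^2\theta$ and $\sin^2\theta$ shows that it falls by at most $\sqrt{C_k^2+L_k^2}\,\sin\theta$.

Non-smoothness causes no trouble here. A critical point may sit exactly on a kink of the objective, so an analysis of critical points must deal with kinks. The mean value inequality can ignore finitely many of them.

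## 4. Analysis of the Objective

We recall the quantities of [1] in unnormalized form (§4.1), and then state the results (§4.2).

### 4.1. Geometric Quantities

Define the nonnegative weights $d_j^k:=\prod_{i\ne k}|x_j^{k\top}b_i^*|$ and $q_j^k:=\prod_{i\ne k}|o_j^\top b_i^*|$, and put

$$X_k(b):=\sum_{j=1}^{N_k}d_j^k\,|x_j^{k\top}b|,\qquad O_k(b):=\sum_{j=1}^{M}q_j^k\,|o_j^\top b|,\qquad v_k(b):=\sum_{j=1}^M q_j^k\operatorname{sign}(o_j^\top b)\,o_j .$$

We take $\operatorname{sign}(0)=0$, although the proof works with any convention. The three quantities are

$$\begin{aligned}
A_k&:=\min_{s\in\mathcal H_k\cap\mathbb S^{D-1}}X_k(s) &&=N_k\,c_{\mathrm{in},k,\min},\\
C_k&:=\max_{b\in\mathbb S^{D-1}}O_k(b)-\min_{b\in\mathbb S^{D-1}}O_k(b) &&=M\,c_{\mathrm{out},k},\\
L_k&:=\sup_{b\in\mathbb S^{D-1}}\big\|(I-bb^\top)\,v_k(b)\big\|_2 &&=M\,\bar\eta_{\mathrm{out},k}-D,
\end{aligned} \tag{2}$$

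where the last column translates to the notation of [1, Eq. (2)]. Thus $A_k$ is large when the weighted inliers fill out $\mathcal H_k$, while $C_k$ and $L_k$ are small when the weighted outliers favor no direction. We call

$$\gamma_k:=A_k-\sqrt{C_k^2+L_k^2}$$

the *margin* of $\mathcal H_k$.

### 4.2. Coordinate-Wise Minimizers

**Definition 4.1.** A tuple of $K$ unit vectors is a *coordinate-wise minimizer* of (GPCA-$\ell_1$) if replacing any one of them by another unit vector never decreases $f$.

Our inequality makes no assumption on the margin.

**Theorem 4.2.** *For every $k$ and every $b\in\mathbb S^{D-1}$, with $\theta:=\arccos|b^\top b_k^*|\in[0,\pi/2]$,*

$$g_k(b)-g_k(b_k^*)\ \ge\ \gamma_k\sin\theta. \tag{3}$$

A positive margin therefore makes $\pm b_k^*$ the only minimizers of (1). In particular, we obtain the theorem of Ding, Peng and Vidal.

**Theorem 4.3** ([1, Theorem 4.3])**.** *The set of minimizers of* (1) *is $\{\pm b_k^*\}$ whenever*

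$$\frac{M}{N_k}\,\frac{\sqrt{c_{\mathrm{out},k}^2+\bar\eta_{\mathrm{out},k}^2}}{c_{\mathrm{in},k,\min}}<1. \tag{4}$$

*If* (4) *holds for every $k$, then $(\pm b_1^*,\dots,\pm b_K^*)$ is a coordinate-wise minimizer of* (GPCA-$\ell_1$) *for every choice of signs.*

Both conclusions remain true with (4) replaced by the weaker condition $\gamma_k>0$. In that case (3) also controls approximate solutions: a unit vector whose value in (1) is within $\varepsilon$ of the minimum satisfies $\sin\theta\le\varepsilon/\gamma_k$.

## 5. Conclusion and Limitations

We proved the recovery theorem of [1] by one-variable calculus along an arc, with fewer hypotheses and a quantitative conclusion. As in [1], the inliers are noiseless, and we do not establish global optimality over all $K$ normals jointly. The convergence of the HARD algorithms [1, §5] is a separate matter that we do not revisit.

## A. Proofs

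**Theorem 4.2** (restated)**.** *If $b\in\mathbb S^{D-1}$ and $\theta=\arccos|b^\top b_k^*|$, then $g_k(b)-g_k(b_k^*)\ge\gamma_k\sin\theta$.*

*Proof.* Inliers of $\mathcal H_i$ with $i\ne k$ have a zero factor in (1), so $g_k=X_k+O_k$. Since $g_k$ is even, we may assume $b^\top b_k^*\ge0$. Then $b=u(\theta)$, where

$$u(t):=\cos t\; b_k^*+\sin t\; s,\qquad 0\le t\le\pi/2,$$

for some unit vector $s\in\mathcal H_k$.

**Inliers.** Every $x_j^k$ is orthogonal to $b_k^*$, so

$$X_k(u(t))=X_k(s)\sin t,\qquad\text{with } X_k(s)\ge A_k. \tag{5}$$

**Outliers.** Each sinusoid $o_j^\top u(t)$ either vanishes identically or has at most one zero in $[0,\pi/2]$. Hence, for all but finitely many $t$, the continuous function $O_k(u(t))$ is differentiable and

$$\Big|\frac{d}{dt}O_k(u(t))\Big|=\big|u'(t)^\top v_k(u(t))\big|\le L_k. \tag{6}$$

The inequality holds because $u'(t)$ is a unit vector orthogonal to $u(t)$.

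Let $\Delta:=O_k(b_k^*)-O_k(b)$. Then $\Delta\le L_k\theta$ by (6) and the mean value inequality, and $\Delta\le C_k$ by (2). Using $\theta\cos\theta\le\sin\theta$ and then Cauchy–Schwarz,

$$\Delta\ \le\ L_k\theta\cos^2\theta+C_k\sin^2\theta\ \le\ (L_k\cos\theta+C_k\sin\theta)\sin\theta\ \le\ \sqrt{C_k^2+L_k^2}\,\sin\theta. \tag{7}$$

By (5) and (7), $g_k(b)-g_k(b_k^*)\ge A_k\sin\theta-\Delta\ge\gamma_k\sin\theta$. □

**Theorem 4.3** (restated)**.** *Under* (4)*, the minimizers of* (1) *are exactly $\pm b_k^*$. If* (4) *holds for every $k$, each tuple $(\pm b_1^*,\dots,\pm b_K^*)$ is a coordinate-wise minimizer of* (GPCA-$\ell_1$)*.*

*Proof.* By (2), condition (4) reads $A_k>\sqrt{C_k^2+(L_k+D)^2}$, so $\gamma_k>0$. Then (3) gives $g_k(b)>g_k(b_k^*)=g_k(-b_k^*)$ for every unit vector $b\ne\pm b_k^*$. This is the first claim. The second follows from Definition 4.1, since $f$ is even in each argument. □

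## B. Connection and Extension

The two results below are not needed for Theorem 4.3.

### B.1. Connection with Critical Points

As in [1, 2], a unit vector $b$ is a *critical point* of (1) if the convex function $g_k$ has a subgradient $w$ at $b$ with $(I-bb^\top)w=0$.

**Proposition B.1.** *If $b\ne\pm b_k^*$ is a critical point of* (1) *and $\theta=\arccos|b^\top b_k^*|$, then $A_k\cos\theta\le L_k$.*

Here $\cos\theta$ is the sine of the principal angle from $b$ to $\mathcal H_k$, and $L_k\le M\bar\eta_{\mathrm{out},k}$. So this contains [1, Theorem 4.2], again without general position.

*Proof.* By evenness, we may write $b=u(\theta)$ as in §A, with $\theta>0$. Let $w=\lambda b$ be a subgradient at $b$. For $0\le t<\theta$, (5), (6) and the subgradient inequality give

$$A_k(\sin\theta-\sin t)-L_k(\theta-t)\ \le\ g_k(b)-g_k(u(t))\ \le\ w^\top(b-u(t))=\lambda\big(1-\cos(\theta-t)\big).$$

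Divide by $\theta-t$ and let $t\uparrow\theta$. □

### B.2. Extension to Moving All Normals at Once

A coordinate-wise minimizer of a general function need not be a local minimizer. The linear growth in (3) rules out this behavior here.

**Proposition B.2.** *If $\gamma_k>0$ for every $k$, and in particular if* (4) *holds for every $k$, then $(b_1^*,\dots,b_K^*)$ is a strict local minimizer of* (GPCA-$\ell_1$)*.*

*Proof.* Let $b_k\in\mathbb S^{D-1}$ make an angle $\theta_k\le\pi/2$ with $b_k^*$, and put $\rho:=\sum_k\theta_k$. Write $|\tilde x_j^\top b_k|=|\tilde x_j^\top b_k^*|+e_{jk}$, so that $|e_{jk}|\le\|\tilde x_j\|_2\,\theta_k$, and expand the products in $f$.

The terms free of the $e_{jk}$ sum to $f(b_1^*,\dots,b_K^*)$. The linear terms sum to $\sum_k\big(g_k(b_k)-g_k(b_k^*)\big)$. The remaining terms total at most $R\rho^2$ in absolute value, for a constant $R$ depending only on $K$ and the data. By (3) and $\sin\theta_k\ge2\theta_k/\pi$,

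$$f(b_1,\dots,b_K)-f(b_1^*,\dots,b_K^*)\ \ge\ \frac2\pi\Big(\min_k\gamma_k\Big)\rho-R\rho^2,$$

which is positive for all sufficiently small $\rho>0$. □
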